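\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\def\0{\mathbf{0}}
\def\1{\mathbf{1}}
\def\Fix{\mathrm{Fix}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ft}[thm]{Fact}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}

\title{Nash equilibria of supermodular games with best replies but without semicontinuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a supermodular game with countably many players and real payoffs, whose strategy sets are order intervals of $L^p$ spaces ($p<\infty$) or countable products of compact subsets of $\R$. We prove that if each payoff is Borel in the player's own strategy and best replies always exist, then there is a pure Nash equilibrium. No semicontinuity is assumed, and the best replies may have no increasing selection. We also determine the products of compact subsets of $\R$ on which even measurability can be dropped. The proofs rest on a fixed point theorem that puts no completeness condition on the values of the correspondence.
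\end{abstract}

\section{Introduction}
Pure Nash equilibria of supermodular games are usually obtained from Tarski's theorem \cite{Tar55} or from its multivalued version. To apply either one, it is customary to assume that each payoff is upper semicontinuous in the player's own strategy. This assumption does two jobs: it makes the sets of best replies nonempty, and it makes them closed under monotone limits. We show that for countably many players with Borel payoffs on the usual function spaces, only the first job matters for existence.

\subsection*{Notation}
Let $\N=\{1,2,\dots\}$. Finite sets count as countable. The indicator function of a set $E$ is $\chi_E$. The set of fixed points of a correspondence $F:X\to2^X$ is $\Fix(F)$. We write $\0$ and $\1$ for the least and the greatest element of a lattice. A lattice is \emph{$\sigma$-complete} if it has $\0$ and $\1$ and every countable subset has a supremum and an infimum. A subset $K$ is \emph{order-convex} if $[y,z]\subset K$ for all $y,z\in K$.

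A real function $v$ on a lattice is \emph{supermodular} if $v(y\vee z)+v(y\wedge z)\ge v(y)+v(z)$ for all $y,z$, and \emph{submodular} if $-v$ is supermodular. A function $u(y,t)$ on a product of two posets has \emph{increasing differences} if $u(z,t)-u(y,t)$ is increasing in $t$ whenever $y\le z$. Monotonicity is meant in the weak sense.

\subsection*{Correspondences with complete values}
A correspondence $F$ from a poset to a lattice is \emph{ascending} if $y\wedge y'\in F(t)$ and $y\vee y'\in F(t')$ whenever $t\le t'$, $y\in F(t)$ and $y'\in F(t')$.

\begin{ft}[Veinott \cite{Vei92}, Zhou \cite{Zho94}]\label{ft:Zhou}
Let $F:X\to 2^X$ be an ascending correspondence on a nonempty complete lattice. If its values are nonempty subcomplete sublattices, then $\Fix(F)$ is a nonempty complete lattice.
\end{ft}

\begin{df}
A \emph{supermodular game} consists of a nonempty set $N$ of players, nonempty lattices $S_i$ ($i\in N$), and payoffs $f_i:S=\prod_jS_j\to\R$, such that $f_i(x_i,x_{-i})$ is supermodular in $x_i$ and has increasing differences in $(x_i,x_{-i})$. Put
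\[R_i(x)=\argmax_{y\in S_i}f_i(y,x_{-i}),\qquad R(x)=\prod_{i\in N}R_i(x).\]
The elements of $\Fix(R)$ are the (pure) \emph{Nash equilibria}. The game \emph{has best replies} if $R_i(x)\ne\emptyset$ for all $i$ and $x$.
\end{df}

The classical equilibrium theorem is due to Topkis \cite{Top79}, Vives \cite{Viv90}, Milgrom and Roberts \cite{MR90} and Zhou \cite{Zho94}.

\begin{ft}\label{ft:Topkis}
In a supermodular game with finitely many players, suppose that every $S_i$ is a complete lattice and every $f_i(\cdot,x_{-i})$ is upper semicontinuous in the interval topology. Then the Nash equilibria form a nonempty complete lattice.
\end{ft}

Our starting point is the work of Yu \cite{Yu24a,Yu24b}, which weakens the completeness hypothesis in Fact \ref{ft:Zhou}. By \cite[Theorem 1.8]{Yu24a}, it is enough that the values be chain-complete downwards and chain-bounded above. Accordingly, \cite[Theorem 7.6]{Yu24a} gives a version of Fact \ref{ft:Topkis} with one-sided semicontinuity. In these results, as in those of Calciano and Sabarwal recalled in \cite[Section 1]{Yu24a}, the values have maximal and minimal elements, and the proofs work with these elements. Che, Kim and Kojima \cite{CKK} relax the lattice structure, but their best replies remain complete. Other weakenings of semicontinuity are studied in \cite{PY17} for totally ordered strategies, and in \cite{Kuk17} through conditions derived from better-reply security.

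\subsection*{Correspondences with arbitrary values}
One may ask whether any condition of this kind is needed for existence. In finite dimension, none is.

\begin{ft}[Kukushkin \cite{Kuk09,Kuk13}]\label{ft:Kuk}
An ascending correspondence with nonempty values from a poset to a sublattice of a finite product of chains has an increasing selection.
\end{ft}

With Tarski's theorem, this gives an equilibrium in every supermodular game with best replies on compact sublattices of Euclidean spaces. In infinite dimension, this route is closed.

\begin{ft}[Duffus, Laflamme, Pouzet and Woodrow {\cite[Main Theorem 1 and Proposition 4.16]{DLPW}}]\label{ft:DLPW}
If $\{0,1\}^\N$ order-embeds in a complete lattice $X$, then some ascending correspondence $X\to2^X$ with nonempty order-convex values has no fixed point.
\end{ft}

Fact \ref{ft:DLPW} applies to the strategy spaces of infinite-horizon games and of Bayesian games with infinitely many types. On these spaces, semicontinuity is also a real restriction. For instance, on $[0,1]^\N$ the function $\liminf_n y_n$ and the indicator of $\{\sum_ny_n<\infty\}$ are supermodular and Borel, but not upper semicontinuous.

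\subsection*{Main results}
\begin{df}
Let $(\Omega,\Sigma,\mu)$ be a probability space and let $d\in\N$. Give $L^0(\mu;\R^d)$ the almost everywhere order and the topology of convergence in measure. A \emph{box} is a closed sublattice $X$ of $L^0(\mu;\R^d)$ which has a least and a greatest element, and which contains $\chi_Ey+\chi_{\Omega\setminus E}z$ for all $y,z\in X$ and $E\in\Sigma$.
\end{df}

Since a $\sigma$-finite measure can be replaced by an equivalent probability, the following are boxes:
\begin{itemize}
\item order intervals of $L^p$ spaces ($1\le p<\infty$), with the norm topology;
\item countable products of nonempty compact subsets of $\R$, with the product topology;
\item the spaces $L^0(\mu;K)$, where $K$ is a nonempty compact sublattice of $\R^d$.
\end{itemize}

\begin{thm}\label{thm:Borel}
Consider a supermodular game with countably many players that has best replies. Suppose that every $S_i$ is a box and every $f_i(\cdot,x_{-i})$ is Borel. Then the game has a Nash equilibrium.
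\end{thm}

Under these hypotheses, the best replies may have no increasing selection (Example \ref{eg:noselection}). The equilibria need not form a lattice (Example \ref{eg:nolattice}), but they are directed both ways and obey monotone comparative statics (Corollary \ref{cor:statics}). Theorem \ref{thm:Borel} fails for the ordinal games of Milgrom and Shannon \cite{MS94} when payoffs may take values in an arbitrary chain (Example \ref{eg:lex}). It does not contain \cite[Theorem 7.6]{Yu24a}, which is ordinal, allows any set of players and yields a complete lattice.

Measurability cannot be dropped from Theorem \ref{thm:Borel} in general. For products of real chains, we determine exactly when it can.

\begin{thm}\label{thm:products}
Let $X=\prod_{\omega\in\Omega}C_\omega$, where $\Omega$ is any nonempty set and the $C_\omega$ are nonempty compact subsets of $\R$. The following are equivalent.
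\begin{enumerate}[label=\emph{\alph*})]
\item\label{it:all} Every supermodular game with countably many players that has best replies, and in which every strategy set is $X$, has a Nash equilibrium.
\item\label{it:two} Every such game with two players has a Nash equilibrium.
\item\label{it:bounded} There is $m\in\N$ such that $|C_\omega|\le m$ for all but finitely many $\omega$.
\end{enumerate}
\end{thm}

In particular, \ref{it:all} holds for $\{0,1\}^\N$, the very lattice of Fact \ref{ft:DLPW}. Our method also gives a purely order-theoretic fixed point theorem.

\begin{thm}\label{thm:countable}
Let $X$ be a $\sigma$-complete lattice, and let $\mathcal K$ be a countable family of order-convex sublattices of $X$. Let $F:X\to2^X$ be an ascending correspondence, each value of which is nonempty and is an intersection of members of $\mathcal K$. Then $F$ has a fixed point.
\end{thm}

Neither countability nor order-convexity can be omitted (Remark \ref{rk:sharp}).

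\section{A fixed point theorem for maximizers}\label{sec:statement}
The existence statements above follow from Theorem \ref{thm:main}. It allows payoffs to jump in any way, and restricts only their oscillation along monotone sequences.

\begin{df}
Let $X$ be a lattice and let $v:X\to\R$ be a function.
\begin{enumerate}
\item We call $v$ \emph{regulated} if $v(y_j)$ has a finite limit for every monotone sequence $(y_j)$ in $X$.
\item A \emph{chart} on $X$ is a lattice homomorphism $\pi:X\to L^0(\mu;[0,1])$, where $\mu$ is a probability measure. No continuity is required of $\pi$. We attach to it the pseudometric
\[\delta(y,z)=\mu\{\pi y\ne\pi z\}.\]
\item We call $v$ \emph{$\pi$-regulated} if $v(y_{2j})-v(y_{2j-1})\to0$ for every monotone sequence $(y_j)$ with $\delta(y_{2j-1},y_{2j})\to0$.
\end{enumerate}
\end{df}

A regulated function is $\pi$-regulated for every chart, for example a constant one. If $\pi$ is the identity of $[0,1]^d$ and $\mu$ is uniform on the $d$ coordinates, then every function is $\pi$-regulated.

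\begin{df}
Let $F:X\to2^X$ be a correspondence on a lattice, and let $t\in X$. An element $c\in X$ is a \emph{floor} (resp. \emph{ceiling}) \emph{at $t$} if $w\vee c\in F(t)$ (resp. $w\wedge c\in F(t)$) for every $w\in F(t)$.
\end{df}

At every point, $\0$ is a floor and $\1$ is a ceiling.

\begin{thm}\label{thm:main}
Let $N$ be a nonempty countable set. For every $i\in N$, let $X_i$ be a $\sigma$-complete lattice with a chart $\pi_i$. Put $X=\prod_iX_i$. Let $u_i:X_i\times X\to\R$ be functions with increasing differences. Assume that for every $i\in N$ and $t\in X$, the function $u_i(\cdot,t)$
\begin{enumerate}[label=\emph{\roman*})]
\item is supermodular;
\item attains its maximum;
\item is $\pi_i$-regulated.
\end{enumerate}
Then the correspondence $F(t)=\prod_i\argmax u_i(\cdot,t)$ has a fixed point. More precisely, if $a_0$ is a floor at $a_0$, $b_0$ is a ceiling at $b_0$ and $a_0\le b_0$, then $F$ has a fixed point in $[a_0,b_0]$.
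\end{thm}

The second ingredient is that, on the spaces of interest, the last assumption is automatic.

\begin{thm}\label{thm:auto}
\begin{enumerate}
\item\label{it:finite} Let $X$ be the lattice of measurable maps from a measurable space to a finite lattice. Every supermodular function $X\to\R$ that is bounded above is regulated.
\item\label{it:box} Every box $X$ has a chart $\pi$ such that every Borel supermodular function $X\to\R$ that is bounded above is $\pi$-regulated.
\end{enumerate}
\end{thm}

Theorem \ref{thm:main} is proved in Section \ref{sec:fixed}, and the two parts of Theorem \ref{thm:auto} in Sections \ref{sec:osc} and \ref{sec:Borel}.

\begin{proof}[Proof of Theorem \ref{thm:Borel}]
A monotone sequence in a box converges almost everywhere, hence in measure. Since a box is closed, it is therefore $\sigma$-complete. A function that attains its maximum is bounded above. By Theorem \ref{thm:auto}, we may apply Theorem \ref{thm:main} to $X_i=S_i$ and $u_i(y,t)=f_i(y,t_{-i})$.
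\end{proof}

A \emph{filter} (resp. an \emph{ideal}) of a lattice is a nonempty upper (resp. lower) set that is a sublattice. Indicators of filters and ideals are supermodular. We use this in the next example, which shows that Theorem \ref{thm:Borel} cannot be reduced to Tarski's theorem by selecting best replies.

\begin{eg}\label{eg:noselection}
Let $\Omega$ be the set of finite sequences of positive integers, including the empty one, and let $X=[0,1]^\Omega$. For $\beta\in(\N\cup\{\infty\})^\N$, write $\beta|n=(\beta_1,\dots,\beta_n)$. Define $e_\beta\in X$ by $e_\beta(\omega)=1/\beta_{n+1}$ if $\omega=\beta|n$ for some $n\ge0$, and $e_\beta(\omega)=0$ otherwise. Let $I$ be the ideal generated by the $e_\beta$ and the elements of finite support. As $\beta\mapsto e_\beta$ is continuous on a compact space, $I$ is a countable union of compact sets.

Let $T$ be the lower set of those $t\in X$ whose support lies in the support of some member of $I$. Fix summable weights $\gamma_\omega>0$, and put
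\[u(y,t)=\chi_I(y)\chi_T(t)+\sum_{\omega:\ y(\omega)>0,\ t(\omega)>0}\gamma_\omega.\]
Then $u$ has increasing differences, and it is Borel and supermodular in $y$. The best replies to $t$ are the $y$ whose support contains that of $t$ and which, if $t\in T$, lie in $I$. So they always exist.

Suppose that $s$ is an increasing selection of best replies. Choose $\beta\in\N^\N$ recursively with $1/\beta_{n+1}<s(\chi_{\{\beta|n\}})(\beta|n)$. The indicator $t$ of $\{\beta|n:n\ge0\}$ belongs to $T$, so $s(t)\in I$. By monotonicity, $s(t)(\beta|n)>e_\beta(\beta|n)$ for all $n$. However, if $\beta'\ne\beta$, then $e_{\beta'}(\beta|n)=0$ for large $n$. Hence every $y\in I$ satisfies $y(\beta|n)\le e_\beta(\beta|n)$ for large $n$, a contradiction.
\end{eg}

\begin{eg}\label{eg:nolattice}
Let $S_1=S_2=\{0,1\}$ and $S_3=[0,1]$. Let $f_1=f_2=0$ and $f_3(x)=(2x_1x_2-1)\chi_{(0,1]}(x_3)$. Theorem \ref{thm:Borel} applies. The profiles $(1,0,0)$ and $(0,1,0)$ are equilibria. The equilibria above both are the $(1,1,s)$ with $s>0$, and none of these is least. Thus the lattice conclusion of Fact \ref{ft:Topkis} does need more than the existence of best replies.
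\end{eg}

\section{Existence of a fixed point}\label{sec:fixed}
Increasing iteration of best replies can break down at limit steps, because the supremum of the iterates may lie below no best reply. Instead, we shrink an interval from both ends so as to meet countably many requirements, in the manner of the Rasiowa--Sikorski lemma \cite{RS50}.

\begin{lm}\label{lm:floor}
Let $F:X\to2^X$ be an ascending correspondence with nonempty values on a lattice, and let $t\le t'$ in $X$.
\begin{enumerate}
\item An element belongs to $F(t)$ if and only if it is both a floor and a ceiling at $t$.
\item The join of two floors at $t$ is a floor at $t$. The meet of two ceilings at $t$ is a ceiling at $t$.
\item A floor at $t$ is a floor at $t'$. A ceiling at $t'$ is a ceiling at $t$.
\end{enumerate}
\end{lm}
\begin{proof}
Since $F(t)$ is a sublattice, its elements are floors and ceilings at $t$. Conversely, if $c$ is both and $w\in F(t)$, then $c=(w\vee c)\wedge c\in F(t)$. The second part follows from the definition.

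Let $c$ be a floor at $t$ and let $w'\in F(t')$. Take $w\in F(t)$. Then $w\wedge w'\in F(t)$, so $(w\wedge w')\vee c\in F(t)$. The join of this element with $w'$ is $w'\vee c$, which therefore lies in $F(t')$. The statement on ceilings is dual.
\end{proof}

Until the end of the proof of Theorem \ref{thm:main}, we keep its hypotheses, and assume $N\subset\N$. Let $\mu_i$ be the measure of the chart $\pi_i$. For comparable $y,z\in X$, put
\[\delta_i(y,z)=\mu_i\{\pi_iy_i\ne\pi_iz_i\},\qquad d_i(y,z)=\sup_{t\in X}|u_i(y_i,t)-u_i(z_i,t)|.\]
By increasing differences, the supremum is attained at $t=\0$ or at $t=\1$. So for every monotone sequence $(y^j)$ in $X$,
\begin{equation}\label{eq:equi}
\delta_i(y^{2j-1},y^{2j})\to0\quad\text{implies}\quad d_i(y^{2j-1},y^{2j})\to0.
\end{equation}
From now on we write $u_i(y,t)$ for $u_i(y_i,t)$ when $y\in X$, and subscripts on elements of $X$ index sequences.

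\begin{lm}\label{lm:nested}
Let $A,B$ be any subsets of $X$, and let $a_0\in A$ and $b_0\in B$ with $a_0\le b_0$. Then there are $a_k\in A$, $b_k\in B$ and $x\in X$ with
\[a_0\le a_1\le\dots\le x\le\dots\le b_1\le b_0,\]
such that the following hold for every $i\in N$, every $w\in X$ and every sequence $(c_k)$.
\begin{enumerate}
\item\label{it:up} If $c_k\in A$ and $a_k\vee(w\wedge b_k)\le c_k\le x\vee(w\wedge b_k)$ for all $k$, then $d_i(c_k\wedge x,c_k)\to0$.
\item\label{it:down} If $c_k\in B$ and $x\wedge(w\vee a_k)\le c_k\le b_k\wedge(w\vee a_k)$ for all $k$, then $d_i(c_k,c_k\vee x)\to0$.
\end{enumerate}
\end{lm}
\begin{proof}
Call an interval $[a,b]$ \emph{admissible} if $a\in A$, $b\in B$ and $a\le b$. Fix $i\in N$ and $\varepsilon>0$, and write $\hat y$ for the image under $\pi_i$ of the $i$-th coordinate of $y\in X$. Consider the following properties of an admissible interval $[a,b]$.
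\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} There is $\eta>0$ such that $d_i(z,c)\le\varepsilon$ whenever $c\in A$, $a\le z\le c\le b$ and $\delta_i(z,c)\le\eta$.
\item\label{P2} For every $c\in A\cap[a,b]$, one has $\int(\hat c-\hat a)\,d\mu_i\le\varepsilon$.
\item\label{P3} For every admissible $[a',b']\subset[a,b]$, one has $\delta_i(a,b)-\delta_i(a',b')\le\varepsilon$.
\end{enumerate}
Consider also the duals of \ref{P1} and \ref{P2}, obtained by reversing the order and exchanging $A$ and $B$. Each of these five properties passes to admissible subintervals.

We check that every admissible $[a,b]$ has an admissible subinterval with any prescribed one of them. For \ref{P2}, replace $a$ by an element $c\in A\cap[a,b]$ for which $\int\hat c\,d\mu_i$ is within $\varepsilon$ of its supremum. For \ref{P3}, take an admissible subinterval $[a',b']$ for which $\delta_i(a',b')$ is within $\varepsilon$ of its infimum. Suppose that no admissible subinterval satisfies \ref{P1}. Put $c_0=a$. Given $c_{j-1}\in A\cap[a,b]$, the failure of \ref{P1} for $[c_{j-1},b]$ gives $c_j\in A$ and $z_j$ with
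\[c_{j-1}\le z_j\le c_j\le b,\qquad\delta_i(z_j,c_j)\le1/j,\qquad d_i(z_j,c_j)>\varepsilon.\]
The sequence $z_1,c_1,z_2,c_2,\dots$ contradicts \eqref{eq:equi}. The two remaining properties are treated dually.

Hence there are nested admissible intervals $[a_k,b_k]\subset[a_0,b_0]$, $k\ge1$, such that $[a_k,b_k]$ has all five properties for $\varepsilon=1/k$ and all $i\le k$. By $\sigma$-completeness, some $x$ lies in all of them. Since this construction is self-dual, it suffices to prove Part \ref{it:up}.

Fix $i$, $w$ and $(c_k)$ as in Part \ref{it:up}, and let $k\ge i$. Then $c_k\in A\cap[a_k,b_k]$. Put
\[E_k=\{\hat c_k>\hat x\}=\{\hat w\wedge\hat b_k>\hat x\},\]
so that $\delta_i(c_k\wedge x,c_k)=\mu_i(E_k)$. The sets $E_k$ decrease to a set $E$. We prove that $\mu_i(E)=0$. By \ref{P2},
\[\int(\hat w\wedge\hat b_k-\hat x)^+\,d\mu_i\le\int(\hat c_k-\hat a_k)\,d\mu_i\le1/k.\]
The integrands on the left decrease with $k$, so they tend to $0$ almost everywhere. On $E$ one has $\hat w>\hat x$. Therefore, at almost every point of $E$, one has $\hat b_k\le\hat w$ for large $k$. On $E\cap\{\hat b_k\le\hat w\}$ one has $\hat a_k\le\hat x<\hat b_k=\hat c_k$. Since $[c_k,b_k]$ is admissible, \ref{P3} gives
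\[\mu_i\bigl(E\cap\{\hat b_k\le\hat w\}\bigr)\le\delta_i(a_k,b_k)-\delta_i(c_k,b_k)\le1/k.\]
Thus $\mu_i(E)=0$, and $\delta_i(c_k\wedge x,c_k)\to0$.

Now fix $l\ge i$, and let $\eta$ be given by \ref{P1} for $[a_l,b_l]$ and $\varepsilon=1/l$. For large $k$, one has $a_l\le c_k\wedge x\le c_k\le b_l$ and $\delta_i(c_k\wedge x,c_k)\le\eta$, whence $d_i(c_k\wedge x,c_k)\le1/l$. As $l$ is arbitrary, Part \ref{it:up} follows.
\end{proof}

We apply Lemma \ref{lm:nested} to two sets that are deliberately not dual to each other. This lets us prove first that $x\in B$, and deduce afterwards that $x\in A$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $t\le t'$, $y\in F(t)$ and $y'\in F(t')$, one has
\begin{align*}
0\le u_i(y,t)-u_i(y\wedge y',t)&\le u_i(y\vee y',t)-u_i(y',t)\\
&\le u_i(y\vee y',t')-u_i(y',t')\le0.
\end{align*}
So $F$ is ascending, and we use Lemma \ref{lm:floor} freely. Put
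\begin{align*}
A&=\{a\in X: a\text{ is a floor at }a\},\\
B&=\{b\in X: b\text{ is a ceiling at every }t\in A\text{ with }t\le b\}.
\end{align*}
Then $a_0\in A$, $b_0\in B$ and $A\cap B\subset\Fix(F)$. Take $a_k$, $b_k$ and $x$ from Lemma \ref{lm:nested}. It suffices to show that $x\in A\cap B$.

We prove that $x\in B$. Let $t\in A$ with $t\le x$, and let $w\in F(t)$. Since $b_k\in B$, the element $w_k=w\wedge b_k$ lies in $F(t)$. Put $c_k=w_k\vee t\vee a_k$. The elements $w_k$ and $t$ are floors at $t$, and $a_k$ is a floor at $a_k$. So all three are floors at $c_k$, and $c_k\in A$. Thus Part \ref{it:up} of Lemma \ref{lm:nested} applies. The elements $w_k$ and $c_k\wedge x$ have meet $w\wedge x$. Their join is $c_k$, because $t\vee a_k\le c_k\wedge x$. By supermodularity, for every $i$,
\[\max u_i(\cdot,t)-u_i(w\wedge x,t)=u_i(w_k,t)-u_i(w\wedge x,t)\le u_i(c_k,t)-u_i(c_k\wedge x,t).\]
The right side tends to $0$. Hence $w\wedge x\in F(t)$, and $x$ is a ceiling at $t$.

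We prove that $x\in A$. Let $w\in F(x)$. Since $a_k$ is a floor at $x$, the element $w_k=w\vee a_k$ lies in $F(x)$. Put $c_k=w_k\wedge x$. Let $t\in A$ with $t\le c_k$. Then $x$ is a ceiling at $t$ by the previous paragraph. So is $w_k$, being a ceiling at $x$. Hence $c_k\in B$, and Part \ref{it:down} of Lemma \ref{lm:nested} applies, with $c_k\vee x=x$. The elements $w_k$ and $x$ have meet $c_k$ and join $w\vee x$. So for every $i$,
\[\max u_i(\cdot,x)-u_i(w\vee x,x)=u_i(w_k,x)-u_i(w\vee x,x)\le u_i(c_k,x)-u_i(x,x).\]
The right side tends to $0$. Hence $w\vee x\in F(x)$, and $x\in A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:countable}]
We may add $X$ to $\mathcal K$. List the nonempty members of $\mathcal K$ as $K_1,K_2,\dots$, with repetitions allowed. Let $D_n$ and $I_n$ be the upper and the lower set generated by $K_n$. Then $D_n$ is a filter, $I_n$ is an ideal and $K_n=D_n\cap I_n$. Put
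\[T_n=\{t:F(t)\subset D_n\},\qquad T'_n=\{t:F(t)\subset I_n\}.\]
If $t\le t'$, then every element of $F(t')$ lies above an element of $F(t)$, and every element of $F(t)$ lies below an element of $F(t')$. So $T_n$ is an upper set and $T'_n$ is a lower set. Therefore
\[u(y,t)=\sum_{n\ge1}2^{-n}\bigl(\chi_{D_n}(y)\chi_{T_n}(t)+\chi_{I_n}(y)\chi_{T'_n}(t)\bigr)\]
has increasing differences. It is supermodular in $y$. It is also regulated in $y$, being a uniformly convergent sum of bounded monotone functions.

The intersection of the $D_n$ with $t\in T_n$ and the $I_n$ with $t\in T'_n$ contains $F(t)$, and is contained in every $K_n$ that contains $F(t)$. So it equals $F(t)$. As this set is nonempty, it is $\argmax u(\cdot,t)$. Apply Theorem \ref{thm:main} with one index and a constant chart.
\end{proof}

\section{Oscillation of submodular functions}\label{sec:osc}
If $v$ is supermodular and bounded above, then $r=\sup v-v$ is submodular and nonnegative. On any sublattice where a submodular function $r$ is nonnegative, one has
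\begin{equation}\label{eq:subadd}
r(y\vee z)\le r(y)+r(z),\qquad r(y\wedge z)\le r(y)+r(z).
\end{equation}
Lov\'asz \cite[Lemma 3.18]{Lov23} shows that a bounded submodular function on an algebra of sets has bounded variation along chains. For bounded functions and a two-element lattice, this gives Part \ref{it:finite} of Theorem \ref{thm:auto}. In the absence of complements, we use the following lemma instead.

\begin{lm}\label{lm:osc}
Let $r$ be a bounded submodular function on a lattice $X$. Suppose that $r(y_n)$ diverges for some increasing sequence $(y_n)$. Let $0<\eta<1$. Then there are a function $\rho=\alpha r+\beta$ with $\alpha>0$, a constant $M$ and a sequence $z_1\le k_1\le z_2\le k_2\le\dots$ in $X$ with the following properties.
\begin{enumerate}
\item For every $j$, one has $\rho\ge0$ on $[z_1,z_j]$ and $\rho(k_j)\ge1$.
\item Put $p_j(y)=(y\vee z_j)\wedge z_{j+1}$. For every $y\in X$ and every finite $H\subset\N$,
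\begin{equation}\label{eq:budget}
\sum_{j\in H}\rho(p_j(y))\le M+2\eta|H|.
\end{equation}
\end{enumerate}
\end{lm}
\begin{proof}
Let $\lambda_n$ be the infimum of $r$ on $\bigcup_{l\ge n}[y_n,y_l]$. The $\lambda_n$ increase to a limit $\lambda$, and $\lambda\le\liminf r(y_n)<\limsup r(y_n)$. Choose $\alpha>0$ and $\beta$ so that $\alpha\lambda+\beta=\eta/2$ and $\limsup\rho(y_n)=2$. After discarding finitely many terms, $\rho\ge0$ on every $[y_1,y_l]$. For every $n$, there are $l>n$ and $z\in[y_n,y_l]$ with $\rho(z)\le\eta$, and by enlarging $l$ we may arrange $\rho(y_l)\ge1$. Repeating this choice gives $z_1\le k_1\le z_2\le\dots$ satisfying the first part, with $\rho(z_j)\le\eta$ for all $j$.

Fix $y\in X$ and put $g_j=\rho(y\vee z_j)$. For $j\le l$, submodularity applied to $y\vee z_j$ and $z_l$ gives
\[0\le\rho\bigl((y\vee z_j)\wedge z_l\bigr)\le g_j-g_l+\eta.\]
Using this for the pairs $(j,j+1)$ and $(j+1,l)$, we get $\rho(p_j(y))\le g_j-g_l+2\eta$ for all $l>j$. For $j\in H$, let $l$ be the next element of $H$, or $j+1$ if there is none. The sum telescopes, and \eqref{eq:budget} holds with $M=\sup\rho-\inf\rho$.
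\end{proof}

The next lemma is in substance the strong boundedness of power sets, for which see Cornulier \cite{Cor06}. We include a proof.

\begin{lm}\label{lm:bounded}
Every submodular function $r:\Sigma\to[0,\infty)$ on a $\sigma$-algebra $\Sigma$ of subsets of a set $\Omega$ is bounded.
\end{lm}
\begin{proof}
Put $s(E)=r(E)+r(\Omega\setminus E)$. By \eqref{eq:subadd}, the value of $s$ at the union, the intersection or the difference of $E$ and $E'$ is at most $s(E)+s(E')$. Call $E\in\Sigma$ \emph{large} if $s$ is unbounded on the measurable subsets of $E$. Suppose that $\Omega$ is large.

Given a large set $E$ and $n\in\N$, choose $E'\subset E$ with $s(E')>s(E)+n$. Then also $s(E\setminus E')>n$, and at least one of $E'$ and $E\setminus E'$ is large. Keep a large one and set the other aside. By induction, we obtain disjoint sets $E_n$ with $s(E_n)>n$.

Partition $\N$ into infinite sets $P_1,P_2,\dots$, and put $G_j=\bigcup_{n\in P_j}E_n$. Choose $n_j\in P_j$ with $n_j>s(G_j)+j$, and put $G=\bigcup_jE_{n_j}$. Since $E_{n_j}=G\cap G_j$, one has $n_j<s(G)+s(G_j)$. So $s(G)>j$ for every $j$, which is absurd.
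\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:auto}, Part \ref{it:finite}]
Let $X$ be the lattice of measurable maps from $(\Omega,\Sigma)$ to a lattice $C$ with $m$ elements. Let $r\ge0$ be submodular on $X$. For $c\in C$, let $c_E\in X$ be equal to $c$ on $E$ and to $\0$ elsewhere. By Lemma \ref{lm:bounded}, each function $E\mapsto r(c_E)$ is bounded. Every $y\in X$ is the join of the $m$ elements $c_{\{y=c\}}$. So $r$ is bounded, by \eqref{eq:subadd}.

By duality, it suffices to show that $r$ converges along increasing sequences. Assume the contrary. Put $L=4^m(2m+1)$, and apply Lemma \ref{lm:osc} with $\eta=1/(4L)$.

Let $q\ge2$. Identify the first $q^{2m+1}$ positive integers with the points of the grid $\{1,\dots,q\}^{2m+1}$. A \emph{line} is a set of $q$ points of the grid that differ in only one coordinate. There are $(2m+1)q^{2m}$ lines. Every point lies on $2m+1$ lines, and two distinct points lie on at most one.

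Say that an index $j$ is \emph{active} at $\omega$ if $z_j(\omega)\ne z_{j+1}(\omega)$. Fewer than $m$ indices are active at any given $\omega$. For a line $H$, define $y_H\in X$ as follows. If exactly one $j\in H$ is active at $\omega$, then $y_H(\omega)=k_j(\omega)$. Otherwise, $y_H(\omega)=\0$.

Fix a point $j$ of the grid and $\omega\in\Omega$. We claim that $p_j(y_H)(\omega)=k_j(\omega)$ for at least $m+1$ of the lines $H$ through $j$. If $j$ is not active at $\omega$, this holds for all of them. If $j$ is active, it holds for every line through $j$ that contains no other active index, and the claim follows.

Any two sets of $m+1$ lines through $j$ have a line in common. So the claim gives
\[k_j=\bigvee_{\mathcal S}\ \bigwedge_{H\in\mathcal S}p_j(y_H),\]
where $\mathcal S$ runs over these sets. Each line belongs to $\binom{2m}{m}\le4^m$ of them. By \eqref{eq:subadd} on $[z_j,z_{j+1}]$, one has
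\[1\le\rho(k_j)\le4^m\sum_{H\ni j}\rho(p_j(y_H)).\]
Sum over $j$, and apply \eqref{eq:budget} to each pair $(y_H,H)$. This gives $q^{2m+1}\le Lq^{2m}(M+2\eta q)$, that is, $1\le LM/q+1/2$. For large $q$, this is a contradiction.
\end{proof}

\section{Borel supermodular functions}\label{sec:Borel}
We first treat countable products of finite chains, whose lengths may be unbounded. Such a product is a compact metrizable space. A \emph{cylinder} is a nonempty subset obtained by fixing finitely many coordinates. We use the Baire category theorem and two standard facts \cite[Section 8]{Kec95}. A nonmeager Borel set is comeager in some cylinder. A map between countable products of finite sets that acts by a surjection in each coordinate is continuous and open, so it pulls meager sets back to meager sets.

The following is a lattice variant of Pettis's argument for topological groups \cite{Pet50}.

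\begin{lm}\label{lm:Pettis}
Let $Z$ be a countable product of nonempty finite chains, and let $r\ge0$ be submodular on $Z$. If $r\le\gamma$ on a comeager set, then $r\le6\gamma$ on $Z$.
\end{lm}
\begin{proof}
Fix $k\in Z$. Let $T$ be the set of $(y_1,y_2,y_3)\in Z^3$ such that, in every coordinate, at least two of $y_1,y_2,y_3$ agree with $k$. Then $T$ is a countable product of finite sets, and each of the three projections $T\to Z$ acts by a surjection in each coordinate. So some triple in $T$ satisfies $r(y_l)\le\gamma$ for $l=1,2,3$. Since $k=(y_1\wedge y_2)\vee(y_1\wedge y_3)\vee(y_2\wedge y_3)$, the result follows from \eqref{eq:subadd}.
\end{proof}

\begin{lm}\label{lm:compact}
Let $Y$ be a countable product of nonempty finite chains. Every Borel submodular function $r:Y\to[0,\infty)$ is regulated.
\end{lm}
\begin{proof}
We prove that $r$ is bounded. Some set $\{r\le\gamma\}$ is nonmeager, hence comeager in a cylinder $U$. By Lemma \ref{lm:Pettis}, $r\le6\gamma$ on $U$. Write $Y=Y'\times Y''$, with $Y'$ finite and $U=\{s_0\}\times Y''$. For every $(s,y)\in Y$, one has
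\[(s,y)=\bigl((s_0,y)\vee(\1,\0)\bigr)\wedge(s,\1).\]
So $r(s,y)\le6\gamma+r(\1,\0)+\max_{s'\in Y'}r(s',\1)$.

By duality, it remains to show that $r$ converges along increasing sequences. Assume the contrary, and apply Lemma \ref{lm:osc} with $\eta=1/20$. The interval $Y_j=[z_j,z_{j+1}]$ is a countable product of finite chains on which $\rho\ge0$, and $\rho(k_j)\ge1$. By Lemma \ref{lm:Pettis}, the Borel set
\[G_j=\{y\in Y_j:\rho(y)>1/7\}\]
is nonmeager in $Y_j$. So it is comeager in a cylinder $U_j$ of $Y_j$. We may define $U_j$ by fixing a finite set $Q_j$ of coordinates, at each of which $z_j$ and $z_{j+1}$ differ.

The factors of $Y$ are finite, so every coordinate belongs to only finitely many $Q_j$. Hence there are arbitrarily large finite sets $H\subset\N$ for which the $Q_j$ ($j\in H$) are pairwise disjoint. For such $H$, the open set $\bigcap_{j\in H}p_j^{-1}(U_j)$ is nonempty. The map $p_j:Y\to Y_j$ acts by a surjection in each coordinate, so $p_j^{-1}(U_j\setminus G_j)$ is meager. Therefore some $y\in Y$ satisfies $p_j(y)\in G_j$ for all $j\in H$. Now \eqref{eq:budget} gives $|H|/7\le M+|H|/10$, which fails for large $|H|$.
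\end{proof}

A Borel supermodular function on a box need not be regulated, since every function on $[0,1]$ is supermodular. This is why charts are needed.

\begin{proof}[Proof of Theorem \ref{thm:auto}, Part \ref{it:box}]
Let $X\subset L^0(\mu;\R^d)$ be a box. Fix an increasing bijection $\theta:\R\to(0,1)$. Give $\Omega\times\{1,\dots,d\}$ the product of $\mu$ and the uniform probability. Let $\pi y(\omega,l)$ be the image under $\theta$ of the $l$-th coordinate of $y(\omega)$. Then $\pi$ is a chart, and $\mu\{y\ne z\}\le d\,\delta(y,z)$.

Let $v$ be Borel, supermodular and bounded above. Since $-X$ is a box too, it suffices to treat an increasing sequence $z_1\le c_1\le z_2\le c_2\le\dots$ for which the sets $E_j=\{z_j\ne c_j\}$ satisfy $\mu(E_j)\to0$. We must show that $v(c_j)-v(z_j)\to0$. It is enough to prove this along a subsequence of any given subsequence. So we may assume $\sum_j\mu(E_j)<\infty$.

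For a finite set $J\subset\N$, let $\Omega_J$ be the set of $\omega$ with $\{j:\omega\in E_j\}=J$. By the Borel--Cantelli lemma, these countably many sets partition $\Omega$ up to a null set. Let $C_J$ be the finite chain formed by the restrictions to $\Omega_J$ of $\0$, of $\1$, and of the $z_j$ and $c_j$ with $j\in J$. As $X$ is closed, it is stable under pasting along countable partitions. Pasting is a continuous lattice embedding of $Y=\prod_JC_J$ into $X$, and we identify $Y$ with its image. By Lemma \ref{lm:compact}, $v$ is regulated on $Y$.

We define elements $z_j^+,c_j^+,z_j^-,c_j^-$ of $Y$ by giving their restrictions to each $\Omega_J$.
\begin{itemize}
\item If $j\in J$, then $z_j^\pm=z_j$ and $c_j^\pm=c_j$.
\item If $j\notin J$, then $z_j^+=c_j^+=z_l$, where $l$ is the least element of $J$ above $j$. If there is no such $l$, both equal $\1$.
\item If $j\notin J$, then $z_j^-=c_j^-=c_l$, where $l$ is the greatest element of $J$ below $j$. If there is no such $l$, both equal $\0$.
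\end{itemize}
For either sign, the sequence $z_1^\pm,c_1^\pm,z_2^\pm,c_2^\pm,\dots$ is increasing. So $v(c_j^\pm)-v(z_j^\pm)\to0$. Since $z_j=c_j$ on $\Omega_J$ for $j\notin J$, one has
\[z_j^+\wedge c_j=z_j,\qquad z_j^+\vee c_j=c_j^+,\qquad c_j^-\wedge z_j=z_j^-,\qquad c_j^-\vee z_j=c_j.\]
Supermodularity now gives
\[v(c_j^-)-v(z_j^-)\le v(c_j)-v(z_j)\le v(c_j^+)-v(z_j^+),\]
and the middle term tends to $0$.
\end{proof}

\section{Games without equilibria}\label{sec:counter}
Both examples of this section are played by two players on the box $Y=\prod_{n\ge1}\{0,1,\dots,n\}$. Player 1 chooses $y$ and Player 2 chooses $t$. The payoff of Player 2 is
\[f_2(y,t)=-\sum_{n\ge1}2^{-n}(t_n-y_n)^2.\]
It is continuous, it is supermodular in $t$, and it has increasing differences. The unique best reply of Player 2 is $t=y$.

Put $h(y)=\sum_ny_n/(2n)!$. This is a continuous increasing map $Y\to[0,1]$. It is injective, because $\sum_{k>n}k/(2k)!<1/(2n)!$.

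Let $\mathcal U$ be a proper filter on $\N$ containing the cofinite sets. Write $y\sim y'$ if $y$ and $y'$ agree on a member of $\mathcal U$. For $s\in[0,1]$, the two sequences $(\lfloor s(n-1)\rfloor)_n$ and $(\lfloor s(n-1)\rfloor+1)_n$ lie in $Y$ and are not equivalent. As $h^{-1}(s)$ has at most one point, one of their classes avoids it. Let $g_s$ be the first of the two sequences with this property. Then $g_s(n)/n\to s$, and
\begin{equation}\label{eq:diag}
\text{no $y\in Y$ satisfies }y\sim g_{h(y)}.
\end{equation}
So there is no Nash equilibrium if, for every $t$, the best replies of Player 1 to $t$ form the class of $g_{h(t)}$.

\begin{eg}\label{eg:ultra}
Let $\mathcal U$ be a nonprincipal ultrafilter. Put $\lambda(y)=\lim_{\mathcal U}y_n/n$, and let $K$ be the union of the classes of the $g_s$. Define
\[f_1(y,t)=\chi_K(y)-\bigl(\lambda(y)-h(t)\bigr)^2.\]
This depends on $y$ only through its class. As $\mathcal U$ is an ultrafilter, the classes of $y\wedge y'$ and $y\vee y'$ are those of $y$ and $y'$ in some order. So $f_1$ is supermodular in $y$. It has increasing differences, because $\lambda$ and $h$ are increasing. Its maximum in $y$ is $1$, attained exactly when $y\sim g_{h(t)}$. Thus we have a supermodular game with bounded payoffs that has best replies and no Nash equilibrium.
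\end{eg}

\begin{rk}\label{rk:sharp}
In Example \ref{eg:ultra}, the correspondence $t\mapsto\{y:y\sim g_{h(t)}\}$ is ascending and has no fixed point. Its values are nonempty order-convex sublattices. Each of them is the intersection of the sublattice $K$ with some of the order-convex sublattices $\{p\le\lambda\le q\}$, where $p,q$ are rational. So Theorem \ref{thm:countable} fails for uncountable families, and it fails if a single member of $\mathcal K$ is allowed not to be order-convex.
\end{rk}

\begin{eg}\label{eg:lex}
Let $\mathcal U$ be the filter of cofinite sets. The class of a sequence now consists of its countably many finite modifications, so $s\mapsto g_s$ is Borel. Write $y\le^*y'$ if $y_n\le y'_n$ for large $n$. Put $\ell(y)=\liminf y_n/n$ and $L(y)=\limsup y_n/n$. Order the group $\R^2$ lexicographically, and define $f_1=\varphi+\psi$, where
\begin{align*}
\varphi(y,t)&=\Bigl(3\ell(y)-\bigl(\ell(y)-h(t)\bigr)^2,\ [\,g_{\ell(y)}\le^*y\,]\Bigr),\\
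\psi(y,t)&=\Bigl(-3L(y)-\bigl(L(y)-h(t)\bigr)^2,\ [\,y\le^*g_{L(y)}\,]\Bigr).
\end{align*}
Here a bracket equals $1$ if the relation inside holds, and $0$ otherwise.

The first coordinate of $\varphi$ is strictly increasing in $\ell(y)$. One has $\ell(y\wedge y')=\min\{\ell(y),\ell(y')\}$, and $\ell(y)<\ell(y')$ implies $g_{\ell(y)}\le^*y'$. Hence $\varphi(y\wedge y',t)=\min\{\varphi(y,t),\varphi(y',t)\}$. It follows that $\varphi$ is increasing and supermodular in $y$. Dually, $\psi$ is supermodular in $y$. The only term of $f_1$ involving both variables is $2h(t)(\ell(y)+L(y))$, so $f_1$ has increasing differences. In particular, as a function with values in a chain, $f_1$ is quasi-supermodular in $y$ and has the single crossing property of \cite{MS94}.

The maximum of $f_1(\cdot,t)$ is $(0,2)$, attained exactly when $y\sim g_{h(t)}$. So this game has Borel payoffs and best replies, but no Nash equilibrium. Theorem \ref{thm:Borel} therefore depends on the payoffs being real. It is not a property of ascending correspondences with Borel graph.
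\end{eg}

\begin{proof}[Proof of Theorem \ref{thm:products}]
Clearly \ref{it:all} implies \ref{it:two}.

Suppose that \ref{it:bounded} fails. Then there are distinct $\omega_1,\omega_2,\dots$ with $|C_{\omega_n}|\ge n+1$. Increasing surjections $C_{\omega_n}\to\{0,\dots,n\}$ define a surjective lattice homomorphism $X\to Y$. Pull back the game of Example \ref{eg:ultra} along it. The new game is supermodular and has best replies. Any equilibrium of it would project to an equilibrium of the old one. So \ref{it:two} fails.

Suppose that \ref{it:bounded} holds. Write $X=X'\times X''$, where $X'$ is the product over a nonempty finite set of indices and every factor of $X''$ has at most $m$ elements. Then $X$ is a complete lattice. The coordinates of $X'$, rescaled to $[0,1]$ and weighted uniformly, define a chart $\pi$ on $X$. By Theorem \ref{thm:main}, it suffices to show that every supermodular function $v$ on $X$ that is bounded above is $\pi$-regulated.

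The lattice $X''$ is a retract, by lattice homomorphisms, of a power of an $m$-element chain. So by Part \ref{it:finite} of Theorem \ref{thm:auto}, the functions $v(\0,\cdot)$ and $v(\1,\cdot)$ are regulated on $X''$. Two elements of $X$ at small enough $\delta$-distance have the same component in $X'$. For $s\in X'$ and $y\le z$ in $X''$, supermodularity gives
\[v(\0,z)-v(\0,y)\le v(s,z)-v(s,y)\le v(\1,z)-v(\1,y).\]
Hence $v$ is $\pi$-regulated, and \ref{it:all} holds.
\end{proof}

\section{Application to comparative statics and Bayesian games}\label{sec:app}
Although least and greatest equilibria may fail to exist, the usual monotonicity conclusions survive in the following form.

\begin{cor}\label{cor:statics}
Let the payoffs $(f_i)$ and $(f'_i)$ define two games with the same players and strategy sets, both satisfying the hypotheses of Theorem \ref{thm:Borel}. Let $E$ and $E'$ be their sets of Nash equilibria.
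\begin{enumerate}
\item Let $U,V$ be finite, possibly empty, subsets of $E$, with every element of $U$ below every element of $V$. Then some element of $E$ lies above $U$ and below $V$.
\item Suppose that $f'_i-f_i$ is increasing in $x_i$ for every $i$. Then every element of $E$ lies below an element of $E'$, and every element of $E'$ lies above an element of $E$.
\end{enumerate}
\end{cor}
\begin{proof}
As in the proof of Theorem \ref{thm:Borel}, Theorem \ref{thm:main} applies to the best reply correspondences $R$ and $R'$ of the two games. By Lemma \ref{lm:floor}, $\sup U$ is a floor at itself and $\inf V$ is a ceiling at itself. This gives the first part.

Let $x\in E$ and $w\in R'(x)$. With the other players fixed at $x_{-i}$, one has
\[f'_i(w_i\vee x_i)-f'_i(w_i)\ge f_i(w_i\vee x_i)-f_i(w_i)\ge f_i(x_i)-f_i(w_i\wedge x_i)\ge0.\]
So $x$ is a floor at $x$ for $R'$, and $R'$ has a fixed point in $[x,\1]$. The remaining statement is dual.
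\end{proof}

\begin{df}
A \emph{Bayesian supermodular game} consists of the following data:
\begin{itemize}
\item a nonempty countable set $N$ of players and a probability space $(\Omega,\Sigma,\mu)$;
\item for every $i\in N$, a $\sigma$-algebra $\Sigma_i\subset\Sigma$ and a nonempty compact sublattice $K_i$ of a Euclidean space;
\item bounded jointly measurable functions $g_i:(\prod_jK_j)\times\Omega\to\R$, such that the $g_i(\cdot,\omega)$ define a supermodular game for every $\omega$.
\end{itemize}
A strategy of player $i$ is a $\Sigma_i$-measurable map $\Omega\to K_i$, taken modulo null sets. The payoffs are $f_i(x)=\int g_i(x(\omega),\omega)\,d\mu(\omega)$.
\end{df}

Vives \cite[Section 6]{Viv90} obtains equilibria of Bayesian games of this kind when $g_i$ is upper semicontinuous in the action of player $i$. That hypothesis is needed only to produce best replies.

\begin{cor}
Every Bayesian supermodular game that has best replies has a Nash equilibrium in pure strategies.
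\end{cor}
\begin{proof}
The strategy sets are boxes, and integration preserves supermodularity and increasing differences. By Theorem \ref{thm:Borel}, it suffices to show that for every bounded measurable $g:K_i\times\Omega\to\R$, the function $y\mapsto\int g(y(\omega),\omega)\,d\mu$ is Borel on $S_i$. It is continuous when $g(a,\omega)=\varphi(a)\chi_E(\omega)$ with $\varphi$ continuous and $E\in\Sigma$. The functions $g$ for which it is Borel form a vector space closed under bounded pointwise limits of sequences. The monotone class theorem completes the proof.
\end{proof}

\begin{rk}
In Theorem \ref{thm:Borel}, the game may have any number of further players, provided that their strategy sets are complete lattices and their best replies have increasing selections. Indeed, for a profile $t$ of the original players, let $\sigma(t)$ be the least fixed point of these selections. By Tarski's theorem, $\sigma$ is well defined and increasing. Apply Theorem \ref{thm:main} to $u_i(y,t)=f_i(y,t_{-i},\sigma(t))$. If $t$ is the resulting fixed point, then $(t,\sigma(t))$ is a Nash equilibrium.

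We do not know whether Theorem \ref{thm:Borel} holds for uncountably many players without such selections, or for real-valued payoffs that are only quasi-supermodular with the single crossing property.
\end{rk}

\end{document}
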